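\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\sP}{\mathscr{P}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\li}{\mathsf{i}}
\newcommand{\lj}{\mathsf{j}}

\begin{document}
\title{On nonlinear Markov chain Monte Carlo with feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\pi$ be a probability measure and $\eta$ a tempered version of it. In nonlinear Markov chain Monte Carlo (MCMC), a chain aimed at $\pi$ proposes states from the past of an auxiliary chain aimed at $\eta$, and accepts them with the swap probability of parallel tempering. We ask what happens when the auxiliary chain draws in the same way on the past of the main chain. On a finite space the exact nonlinear chain converges from every initial law, and the algorithm cannot converge to a wrong limit. Nevertheless, the strong law of large numbers can fail. For any temperature and any interaction probabilities we construct reversible examples in which, with probability arbitrarily close to one, the empirical measure never converges and stays almost singular to $\pi$. An ergodic average can even be made to follow any prescribed vector field. The probability of failure is never equal to one, and selection/mutation moves remain consistent under feedback.
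\end{abstract}

\section{Introduction}

An MCMC method estimates an integral $\pi(f)$ by
\[
S_n^X(f)=\frac1{n+1}\sum_{k=0}^n f(X_k),
\]
and its basic justification is a strong law of large numbers (SLLN). When $\pi$ is multimodal, one often runs a second chain $\{Y_n\}$ with a flatter target, typically $\eta\propto\pi^\beta$ with $\beta\in(0,1)$. In parallel tempering \cite{geyer} the two chains swap their current states. In the nonlinear MCMC method of Andrieu, Jasra, Doucet and Del Moral \cite{ajdd}, as in the equi-energy sampler \cite{kzw}, the main chain instead proposes a state from the whole past of $\{Y_n\}$ and applies the same acceptance rule.

The two designs differ in a second respect. A swap informs both chains, whereas in \cite{ajdd} the auxiliary chain receives nothing. The SLLN of \cite{ajdd} is proved by conditioning on that chain. Later work covers any number of temperatures and gives central limit theorems \cite{dmd,fmp,fmpv}, but there too each level is unaffected by the levels that it feeds.

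\subsection{Feedback into the auxiliary chain}

Is the one-way flow of information only a convenience for the proofs? A mode found by the main chain would be useful to the auxiliary chain, and the missing half of the swap is easy to supply: let $Y_n$ propose states from the past of $\{X_n\}$. We have not found this question in the literature.

There are good reasons to expect such an algorithm to be valid. We show that the nonlinear chain which it approximates dissipates relative entropy and converges to $(\pi,\eta)$ from every initial law. Moreover, $(\pi,\eta)$ is the only possible limit of the empirical measures, and it is always locally stable.

Our main result, Theorem~\ref{main}, is that the algorithm is nonetheless invalid in general. This is so on finite spaces, with reversible kernels whose entries are all positive, with a stationary start and with any positive probability of feedback. The SLLN can fail with probability arbitrarily close to one, and the estimates can move in an essentially arbitrary way on the time scale $\log n$. The other kernel proposed in \cite{ajdd}, selection/mutation, does not have this defect.

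\subsection{Related work and structure of the paper}

With feedback, the pair $(X_n,Y_n)$ is a self-interacting chain. Such processes are known to converge under contraction or weak interaction \cite{dmm,djl}. Further positive results rest on a gradient structure \cite{br,drsw}. Non-convergence is known for reinforced walks and self-interacting diffusions with asymmetric interactions \cite{b97,blr}. In our examples, by contrast, the interaction is the Metropolis swap, each move satisfies detailed balance at equilibrium, and the nonlinear chain has a strict Lyapunov function. These properties therefore do not justify replacing a law by an empirical measure of the past.

We use several existing ideas. The comparison of empirical measures with a differential equation, and the fact that attractors are reached with positive probability, are due to Bena\"im \cite{b97}. The entropy argument is Boltzmann's $H$-theorem, as used for reversible quadratic systems in \cite{cs}. Placing an arbitrary vector field on a hyperplane in order to meet a sign constraint follows Smale's construction for competing species \cite{smale}.

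Notation is collected in Section~\ref{s2}, the algorithms in Section~\ref{s3} and the assumptions in Section~\ref{s4}. Section~\ref{s5} contains the positive results. Section~\ref{s6} states the main theorem and outlines its proof. Section~\ref{s7} gives examples and Section~\ref{s8} two open questions. All proofs are deferred to the appendices.

\section{Notation and definitions}\label{s2}

\subsection{Measures and norms}

For a finite set $E$, $\sP(E)$ is the simplex of probability measures, regarded as row vectors. The empirical measure of a sequence $\{Z_n\}$ is $S_n^Z=(n+1)^{-1}\sum_{k=0}^n\delta_{Z_k}$. We write $\|\mu-\nu\|=\max_A|\mu(A)-\nu(A)|$, $\Ent(\mu|\pi)=\mu(\log(\mu/\pi))$, $|\cdot|$ for the maximum norm of a vector and $\II$ for an indicator. The letter $M$ stands for a finite constant which may vary between occurrences.

\subsection{Vector fields}

Let $F$ be a $C^1$ vector field on $\RR^q$. A \emph{trapping region} for $F$ is a non-empty compact set $D=\{V\le0\}$, where $V$ is $C^1$ and $\nabla V\cdot F<0$ on $\{V=0\}$. The flow of $F$ on $D$ is denoted $\psi_t$, $t\ge0$.

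\section{Nonlinear MCMC with feedback}\label{s3}

Let $K$ and $P$ be Markov kernels with invariant laws $\pi$ and $\eta$. Put $g=\pi/\eta$ and fix $\epsilon,\epsilon'\in(0,1)$.

\subsection{Exchange moves}\label{exch}

Set
\[
\alpha(x,y)=1\wedge\frac{g(y)}{g(x)},\qquad
m(x,y)=\pi(x)\eta(y)\alpha(x,y)=\pi(x)\eta(y)\wedge\pi(y)\eta(x).
\]
The two halves of a swap are
\begin{align*}
Q_\nu(f)(x)&=f(x)+\sum_y\nu(y)\alpha(x,y)[f(y)-f(x)],\\
Q'_\mu(f)(y)&=f(y)+\sum_x\mu(x)\alpha(x,y)[f(x)-f(y)],
\end{align*}
and the nonlinear kernels are
\[
K_\nu=(1-\epsilon)K+\epsilon Q_\nu,\qquad P_\mu=(1-\epsilon')P+\epsilon'Q'_\mu .
\]

\subsection{Selection/mutation}\label{selmut}

Let $\Phi(\nu)=g\nu/\nu(g)$ and $\Phi'(\mu)=g^{-1}\mu/\mu(g^{-1})$. In this case the kernels are
\[
K_\nu(x,\cdot)=(1-\epsilon)K(x,\cdot)+\epsilon\Phi(\nu),\qquad
P_\mu(y,\cdot)=(1-\epsilon')P(y,\cdot)+\epsilon'\Phi'(\mu).
\]

\subsection{Algorithm}

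For both choices $\pi K_\eta=\pi$ and $\eta P_\pi=\eta$. Write $\cG_n=\sigma(X_k,Y_k:k\le n)$.
\begin{enumerate}
\item[0.] Choose $(X_0,Y_0)$ and set $n=0$.
\item[1.] Given $\cG_n$, draw independently $X_{n+1}\sim K_{S_n^Y}(X_n,\cdot)$ and $Y_{n+1}\sim P_{S_n^X}(Y_n,\cdot)$.
\item[2.] Update both empirical measures, increase $n$ and go to 1.
\end{enumerate}
Setting $\epsilon'=0$ would give the algorithms of \cite[Sections 3.3 and 3.2]{ajdd}.

\section{Assumptions}\label{s4}

\begin{enumerate}
\item[(A)] $E$ is finite, and $K$ and $P$ are irreducible with positive diagonal entries.
\end{enumerate}
A finite space rules out tails and irregular test functions as causes of failure. In our counterexamples all entries of $K$ and $P$ are positive, so the same kernels without feedback satisfy the SLLN by \cite[Theorem 6.1]{ajdd}.

\section{Common properties of the algorithms}\label{s5}

\subsection{The limiting differential equation}

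Let $I,J$ be finite sets. Let $\cL_\nu$ and $\cL'_\mu$ be irreducible generators on $I$ and $J$, depending smoothly on $\nu\in\sP(J)$ and $\mu\in\sP(I)$. Their invariant laws $\omega(\nu)$ and $\omega'(\mu)$ are then smooth, and
\begin{equation}\label{ode}
\dot\mu=\omega(\nu)-\mu,\qquad\dot\nu=\omega'(\mu)-\nu
\end{equation}
defines a semiflow $\varphi_t$ on $\Sigma=\sP(I)\times\sP(J)$. For the algorithms above, $I=J=E$, $\cL_\nu=K_\nu-\Id$ and $\cL'_\mu=P_\mu-\Id$.

A non-empty compact set $\cR\subset\Sigma$ is \emph{absorbing} if $\varphi_t$ maps it into its interior, relative to $\Sigma$, for every $t>0$. Consider a path $(i_n,j_n)_{n\ge0}$ with empirical measures $z_n=(\mu_n,\nu_n)$. We call it \emph{$(\theta,N)$-balanced} if $N\ge1/\theta$ and
\[
\Bigl|\sum_{k=N}^{n-1}\cL_{\nu_k}(i_k,\cdot)\Bigr|\vee
\Bigl|\sum_{k=N}^{n-1}\cL'_{\mu_k}(j_k,\cdot)\Bigr|\le\theta n
\qquad\text{for all }n\ge N.
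\]
The following lemma is a pathwise form of the method of \cite{b97}.

\begin{lemma}\label{track}
\begin{enumerate}
\item For all $T,\delta>0$ there is $\theta>0$ such that every $(\theta,N)$-balanced path satisfies $|z_{n'}-\varphi_{\log(n'/n)}(z_n)|\le\delta$ for $N\le n\le n'\le e^Tn$.
\item If $\cR$ is absorbing, there is $\theta>0$ such that every $(\theta,N)$-balanced path with $z_N\in\cR$ has $z_n\in\cR$ for all $n\ge2N$.
\end{enumerate}
\end{lemma}

\subsection{Stability of the target}

\begin{proposition}\label{stable}
Assume \textup{(A)} and use the exchange moves.
\begin{enumerate}
\item The exact recursion $(\mu,\nu)\mapsto(\mu K_\nu,\nu P_\mu)$ converges to $(\pi,\eta)$ from every initial pair.
\item Almost surely, if $S_n^X$ converges then $(S_n^X,S_n^Y)\to(\pi,\eta)$.
\item From every starting point, $(S_n^X,S_n^Y)\to(\pi,\eta)$ with positive probability.
\end{enumerate}
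\end{proposition}

In two situations this probability equals one. The second is a contraction condition in the spirit of \cite{dmm}; it involves neither $K$ nor $\epsilon$.

\begin{proposition}\label{safe}
Assume \textup{(A)}. Then $(S_n^X,S_n^Y)\to(\pi,\eta)$ almost surely, from every starting point, in each of the following cases:
\begin{enumerate}
\item the selection/mutation kernels are used;
\item the exchange moves are used and $\epsilon'(\Gamma-\Gamma^{-1})<(1-\epsilon')\vartheta$, where $\Gamma=\max g/\min g$ and $\vartheta=1-\max_{y,y'}\|P(y,\cdot)-P(y',\cdot)\|$.
\end{enumerate}
\end{proposition}

\section{Failure of the law of large numbers}\label{s6}

\subsection{Main result}

\begin{theorem}\label{main}
Let $\epsilon,\epsilon',\beta,\delta\in(0,1)$, and let $F$ be a $C^1$ vector field on $\RR^q$ with trapping region $D$. There exist a finite set $E$, positive laws $\pi$ and $\eta\propto\pi^\beta$, kernels $K$ and $P$ with positive entries and reversible for $\pi$ and $\eta$, a number $\tau>0$ and functions $f_1,\dots,f_L:E\to\RR^q$ with the following property.

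Run the algorithm with exchange moves from $(X_0,Y_0)\sim\pi\otimes\eta$. With probability at least $1-\delta$, the sequence $S_n^X$ has no limit, and there is an index $l$ such that for all large $n$
\begin{equation}\label{far}
\|S_n^X-\pi\|\ge1-\delta,\qquad S_n^X(f_l)\in D,
\end{equation}
and
\begin{equation}\label{follow}
\bigl|S_{n'}^X(f_l)-\psi_{\tau\log(n'/n)}\bigl(S_n^X(f_l)\bigr)\bigr|\le\delta
\quad\text{whenever }0\le\tau\log(n'/n)\le1/\delta.
\end{equation}
\end{theorem}

By Proposition~\ref{stable}, the probability $1-\delta$ cannot be improved to one.

\subsection{Strategy of the proof}

We first enlarge the class of pair interactions. A \emph{network} consists of finite sets $I,J$, positive laws $\bar\pi\in\sP(I)$ and $\bar\eta\in\sP(J)$, and symmetric conductances $c((i,j),(i',j'))\ge0$ between distinct points of $I\times J$. Its generators have off-diagonal entries
\begin{equation}\label{net}
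\begin{split}
\cL_\nu(i,i')&=\sum_{j,j'}\frac{c((i,j),(i',j'))}{\bar\pi(i)\bar\eta(j)}\,\nu(j),\\
\cL'_\mu(j,j')&=\sum_{i,i'}\frac{c((i,j),(i',j'))}{\bar\pi(i)\bar\eta(j)}\,\mu(i).
\end{split}
\end{equation}
The swap is the special case $c((x,y),(y,x))=m(x,y)$.

The proof has three parts. We build a network for which \eqref{ode} follows $F$ on an absorbing set. We then show that the algorithm of Section~\ref{exch} can imitate any network. Finally we let it imitate $L$ independent copies of our network, with $L$ so large that some copy is likely to be absorbed.

\subsection{A network that follows $F$}

\begin{proposition}\label{engine}
Let $F,D,\delta$ be as in Theorem~\ref{main}. There exist a network with all conductances positive, a state $0\in I$ with $\bar\pi(0)\ge1-\delta/4$, a function $f:I\to\RR^q$, a number $\tau>0$ and an absorbing set $\cR$ such that every solution of \eqref{ode} started in $\cR$ satisfies
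\[
\mu_t(0)\le\delta/2,\qquad\mu_t(f)\in D,\qquad
|\mu_t(f)-\psi_{\tau t}(\mu_0(f))|\le\delta/2
\]
for $0\le\tau t\le1/\delta$.
\end{proposition}

The mechanism is as follows. We start from a network in which $\omega\circ\omega'$ is the identity, so that each chain confirms whatever error the other has made. Adding weak moves produces a slow drift $\Psi$ of the odds $\rho_i=\mu(i)\bar\pi(0)/[\mu(0)\bar\pi(i)]$, whose correct values are $1$. Reversibility forces
\[
\sum_iC_i(\rho)\Psi_i(\rho)\log\rho_i\le0
\]
for certain weights $C_i>0$. These weights depend on the auxiliary history, hence on $\rho$, and they can be prescribed freely. All that remains of the inequality is that, at each point, one of the odds must move towards $1$.

\subsection{Imitating a network by exchange moves}

\begin{proposition}\label{real}
Fix $\epsilon,\epsilon',\beta\in(0,1)$ and a network with $c\not\equiv0$. For each small $s>0$ there exist a finite set $E$, positive laws $\pi$ and $\eta\propto\pi^\beta$, reversible kernels $K,P$ with positive entries, maps $\li:E\to I$ and $\lj:E\to J$, a number $\lambda>0$ and an integer $n_0$ with the following properties. Run the algorithm with exchange moves from $\pi\otimes\eta$, and define the labels $\xi_n=\li(X_n)$ and $\zeta_n=\lj(Y_n)$. As $s\to0$:
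\begin{enumerate}
\item $\lambda\to0$, $\lambda n_0\to0$, and the law of $(\xi_0,\zeta_0)$ tends to $\bar\pi\otimes\bar\eta$. With probability tending to one, the labels are constant up to time $n_0$.
\item For $i\ne i'$,
\[
\sup_{n>n_0}\frac1{\lambda n}\Bigl|\sum_{k=n_0}^{n-1}\II_{\{\xi_k=i\}}
\bigl[\PP(\xi_{k+1}=i'\mid\cG_k)-\epsilon\lambda\cL_{S_k^\zeta}(i,i')\bigr]\Bigr|\to0
\]
in probability. The same holds for $\zeta$, with $\epsilon'\lambda\cL'_{S_k^\xi}$.
\end{enumerate}
\end{proposition}

Each edge of the network is represented by two rare states with nearly equal values of $g$. Different edges receive values of different orders of magnitude, so almost every exchange takes place within an edge. The approximation holds over the whole time axis, as a statement about the SLLN requires.

\section{Examples}\label{s7}

\subsection{A persistent oscillation}

On $\RR^2$ let
\begin{equation}\label{osc}
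\tilde F(u)=(-u_2,u_1)+(1-u_1^2-u_2^2)u,\qquad
\tilde D=\{(u_1^2+u_2^2-1)^2\le1/4\}.
\end{equation}
The annulus $\tilde D$ is a trapping region on which $\tilde F$ has no zero. For small $\delta$, Theorem~\ref{main} gives an estimate of a two-dimensional mean that circles for ever. It makes one turn each time $\log n$ increases by about $2\pi/\tau$. The theorem also applies to the Lorenz equations, which have an ellipsoidal trapping region.

\subsection{Some comments}

The examples are designed to fail, and we make no claim about typical posterior distributions. The space is large, $K$ and $P$ mix slowly, $\pi$ and $\eta$ overlap little, and exchanges are rarely accepted. Proposition~\ref{safe} shows that, for small $\epsilon'$, every counterexample must have a large $\Gamma$ or a small $\vartheta$. What the theorem excludes is an SLLN under feedback based only on drift and minorization conditions for $K$ and $P$, such as those of \cite{ajdd,fmp}.

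\section{Summary}\label{s8}

The autonomy of the auxiliary chain is needed for the general validity of nonlinear MCMC with exchange moves. With feedback the SLLN holds with a probability that is always positive but can be arbitrarily small. Selection/mutation needs no such restriction on a finite space.

Two questions are left open. First, our construction needs a large ratio $\Gamma$, and we do not know whether failure is possible for every $\Gamma>1$. Second, Propositions~\ref{stable} and~\ref{safe} are proved only for finite spaces, and versions under drift conditions would be useful.

\appendix

\section{Common properties of the algorithms}

Let $\{M_n\}_{n\ge N}$ be a real martingale with bounded increments, $M_N=0$ and predictable bracket $\langle M\rangle$. For $\theta,b>0$,
\begin{equation}\label{mart}
\PP\bigl(\exists n\ge N:\ |M_n|>\theta n,\ \langle M\rangle_n\le bn\bigr)\le\frac{4b}{\theta^2N}.
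\end{equation}
Indeed, stopping and Doob's inequality give $\PP(\exists n:|M_n|>a,\langle M\rangle_n\le v)\le v/a^2$. Take $a=\theta2^kN$ and $v=b2^{k+1}N$, and sum over $k\ge0$.

\begin{proof}[Proof of Lemma~\ref{track}]
Suppose part 1 fails along a sequence of paths and times $n$ with $\theta\to0$, so that $n\to\infty$. The functions
\[
t\mapsto\frac1n\int_0^{tn}(\delta_{i_{\lfloor v\rfloor}},\delta_{j_{\lfloor v\rfloor}})\,dv,\qquad1\le t\le e^T,
\]
are $1$-Lipschitz and differ from $tz_{\lfloor tn\rfloor}$ by $O(1/n)$. Along a subsequence they converge uniformly to some $tz(t)=t(\mu(t),\nu(t))$, and their derivatives converge weakly to a pair $(a(t),a'(t))$ of probability vectors. Balance gives $\int_1^ta(v)\cL_{\nu(v)}\,dv=0$ for all $t$. Hence $a=\omega(\nu)$ almost everywhere, and likewise $a'=\omega'(\mu)$. Thus $z(e^t)$ solves \eqref{ode}, which is a contradiction.

For part 2, the union of the sets $\varphi_t(\cR)$, $\log2\le t\le\log4$, is a compact subset of the interior of $\cR$. By part 1, for small $\theta$ and $n\ge N$, $z_n\in\cR$ implies $z_{n'}\in\cR$ for $2n\le n'\le4n$. The claim follows by induction.
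\end{proof}

For the algorithms of Section~\ref{s3}, write $z_n=(S_n^X,S_n^Y)$ and $z^*=(\pi,\eta)$. We have
\begin{equation}\label{dec}
\sum_{k=N}^{n-1}(K_{S_k^Y}-\Id)(X_k,\cdot)=\delta_{X_n}-\delta_{X_N}-M_n,
\end{equation}
where $M_n$ is a vector martingale with bounded increments, and similarly for $Y$. By \eqref{mart}, for $N\ge2/\theta$,
\begin{equation}\label{bal}
\PP(\text{the path is $(\theta,N)$-balanced}\mid\cG_N)\ge1-M/(\theta^2N).
\end{equation}
Lemma~\ref{track} therefore shows that, almost surely, for every $T$,
\begin{equation}\label{apt}
\lim_{n\to\infty}\ \max_{n\le n'\le e^Tn}|z_{n'}-\varphi_{\log(n'/n)}(z_n)|=0.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{stable}]
1. Let $R$ be the kernel on $E^2$ that replaces $(x,y)$ by $(y,x)$ with probability $\alpha(x,y)$. It preserves $\pi\otimes\eta$, and the marginals of $(\mu\otimes\nu)R$ are $\mu Q_\nu$ and $\nu Q'_\mu$. Superadditivity and monotonicity of relative entropy give
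\[
\Ent(\mu Q_\nu|\pi)+\Ent(\nu Q'_\mu|\eta)\le\Ent(\mu|\pi)+\Ent(\nu|\eta).
\]
By convexity, one step of the recursion lowers $\Ent(\mu|\pi)/\epsilon+\Ent(\nu|\eta)/\epsilon'$ by at least
\[
\frac{1-\epsilon}{\epsilon}[\Ent(\mu|\pi)-\Ent(\mu K|\pi)]
+\frac{1-\epsilon'}{\epsilon'}[\Ent(\nu|\eta)-\Ent(\nu P|\eta)].
\]
Both brackets are non-negative. If the first vanishes, the equality case of Jensen's inequality shows that $\mu/\pi$ is constant on each set $\{x:K(x,y)>0\}$. This set contains $y$, so irreducibility gives $\mu=\pi$. The second bracket is similar. We have a continuous strict Lyapunov function on the compact set $\Sigma$, and convergence follows.

2. Suppose $S_n^X\to\mu$. By \eqref{dec} for $Y$ and the martingale SLLN, $S_n^Y(P_\mu-\Id)\to0$. Hence $S_n^Y\to\nu:=\omega'(\mu)$, and the same argument gives $\mu=\omega(\nu)$. So $(\mu,\nu)$ is fixed by the recursion in part 1 and equals $z^*$.

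3. Put $\mathcal E(a,b)=\frac12\sum_{x,y}m(x,y)[a(y)-a(x)][b(y)-b(x)]$. Given $b$ with $\eta(b)=0$, write $\omega((1+tb)\eta)=(1+ta+o(t))\pi$. Differentiating $\omega(\nu)(K_\nu-\Id)(a)=0$ at $t=0$ yields
\[
\mathcal E(a,b)=\mathcal E(a,a)+\frac{1-\epsilon}{\epsilon}\,\pi\bigl(a\,(\Id-K)a\bigr).
\]
The last term is positive unless $a$ is constant. By Cauchy--Schwarz, the derivative of $\omega$ at $\eta$ is a strict contraction for the norm $\mathcal E^{1/2}$ on centred densities. The same holds for $\omega'$ at $\pi$, with the same form $\mathcal E$.

Let $|\cdot|_*$ be the maximum of these two norms. On a small closed $|\cdot|_*$-ball $\cR$ about $z^*$ we have $|(\omega(\nu),\omega'(\mu))-z^*|_*\le(1-\varrho)|z-z^*|_*$ for some $\varrho>0$. Hence $|\varphi_t(z)-z^*|_*\le e^{-\varrho t}|z-z^*|_*$ on $\cR$, and $\cR$ is absorbing. With positive probability only $K$ and $P$ are used up to time $N$, so the ergodic theorem gives $\PP(z_N\in\cR)>0$ for all large $N$. By \eqref{bal} and Lemma~\ref{track}, $z_n$ eventually stays in $\cR$ with positive probability. On that event \eqref{apt} gives $z_n\to z^*$.
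\end{proof}

\begin{proof}[Proof of Proposition~\ref{safe}]
It suffices to show that $\Omega=\bigcap_{t\ge0}\varphi_t(\Sigma)$ equals $\{z^*\}$. Then $\varphi_t\to z^*$ uniformly, and \eqref{apt} applies. Each $(\mu,\nu)\in\Omega$ lies on a solution of \eqref{ode} that is defined for all real times and contained in $\Omega$. Thus
\begin{equation}\label{past}
\mu=\int_0^\infty e^{-t}\omega(\nu_{-t})\,dt,\qquad
\nu=\int_0^\infty e^{-t}\omega'(\mu_{-t})\,dt.
\end{equation}

1. Here $\omega(\nu)=\Phi(\nu)R$ with $R=\epsilon\sum_{k\ge0}(1-\epsilon)^kK^k$. Hence $\omega(\nu)/\pi$ is proportional to $R^*(\nu/\eta)$, where $R^*(x,y)=\pi(y)R(y,x)/\pi(x)$ is a stochastic matrix with entries at least some $a>0$. With $\chi(u)=\min u/\max u$, we get
\[
\chi(\omega(\nu)/\pi)\ge a+(1-a)\chi(\nu/\eta).
\]
After decreasing $a$, the analogous bound holds for $\omega'$. Let $\chi_0$ be the minimum of $\chi(\mu/\pi)\wedge\chi(\nu/\eta)$ over $\Omega$. The upper level sets of $\chi$ are convex, so \eqref{past} gives $\chi_0\ge a+(1-a)\chi_0$. Thus $\chi_0=1$.

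2. Since $Q_\nu(x,\cdot)\ge\nu/\Gamma$ and $Q'_\mu(y,\cdot)\ge\mu/\Gamma$, the Dobrushin coefficients of $K_\nu$ and $P_\mu$ are at most $1-\epsilon/\Gamma$ and $1-(1-\epsilon')\vartheta-\epsilon'/\Gamma$. Also $\|\pi K_\nu-\pi\|\le\epsilon\|\nu-\eta\|$ and $\|\eta P_\mu-\eta\|\le\epsilon'\|\mu-\pi\|$. Therefore
\[
\|\omega(\nu)-\pi\|\le\Gamma\|\nu-\eta\|,\qquad
\|\omega'(\mu)-\eta\|\le\frac{\epsilon'\|\mu-\pi\|}{(1-\epsilon')\vartheta+\epsilon'/\Gamma}.
\]
The product of the two constants is less than one. Taking maxima over $\Omega$ in \eqref{past} completes the proof.
\end{proof}

\section{Proof of the main result}

\begin{proof}[Proof of Theorem~\ref{main}]
\emph{Step 1: constants.} Take the network, $f$, $\tau$ and $\cR$ of Proposition~\ref{engine}. By Lemma~\ref{track} there is $\theta>0$ such that every $(\theta,N)$-balanced path of this network with $z_N\in\cR$ satisfies
\begin{equation}\label{goal}
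\mu_n(0)\le\delta/2,\quad\mu_n(f)\in D,\quad
|\mu_{n'}(f)-\psi_{\tau\log(n'/n)}(\mu_n(f))|\le\delta
\end{equation}
whenever $n\ge2N$ and $0\le\tau\log(n'/n)\le1/\delta$. Let $b-1$ bound the total jump rates of all $\cL_\nu$ and $\cL'_\mu$. Put $\theta'=\theta(\epsilon\wedge\epsilon')/3$, and choose $T\ge1/\theta'$ with
\begin{equation}\label{T}
4b(\#I+\#J)/(\theta'^2T)\le\delta/3.
\end{equation}

The \emph{continuous-time process} of a network is the jump process on $I\times J$ whose components jump, never simultaneously, with intensities $\epsilon\cL_{\nu_t}$ and $\epsilon'\cL'_{\mu_t}$. Here $\mu_t,\nu_t$ are the normalized occupation measures of the components on $[0,t]$. For our network the intensities lie between two positive constants. The law on $[0,T]$ is thus equivalent to that of two independent constant-rate walks on the complete graphs on $I$ and $J$, whose occupation measures have full support in $\Sigma$. Hence, from every initial state, $(\mu_T,\nu_T)$ lies in the interior of $\cR$ with probability at least some $p>0$. Choose $L$ with $(1-p)^L\le\delta/3$.

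Form the product network on $I^L\times J^L$, with laws $\bar\pi^{\otimes L}$ and $\bar\eta^{\otimes L}$. Two points are joined when they differ in exactly one coordinate pair $(i_l,j_l)$, and the conductance is then
\[
c((i_l,j_l),(i'_l,j'_l))\prod_{k\ne l}\bar\pi(i_k)\bar\eta(j_k).
\]
By \eqref{net}, coordinate $l$ jumps according to the original generators, evaluated at the $l$th marginals. Given its initial state, the continuous-time process of the product therefore consists of $L$ independent copies of the original one.

Apply Proposition~\ref{real} to the product. Write $\xi^l,\zeta^l$ for the coordinates of the labels and $z_n^l=(\mu_n^l,\nu_n^l)$ for their empirical measures. Set $N=\lceil T/\lambda\rceil$. From now on only $s$ varies.

\emph{Step 2: some coordinate enters $\cR$.} We claim that $(\xi_{\lfloor t/\lambda\rfloor},\zeta_{\lfloor t/\lambda\rfloor})$ converges in law to the continuous-time process of the product. Count each type of transition of $\xi$, and of $\zeta$, between times $n_0$ and $t/\lambda$. By Proposition~\ref{real}, the compensator of each count differs by $o(1)$ from the time integral of the corresponding intensity along the rescaled path. This holds in probability, locally uniformly in $t$.

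The intensities are bounded, so the counts are jointly tight by Lenglart's inequality and Aldous's criterion. The largest jump of a compensator on a bounded interval tends to zero in probability. Since $X$ and $Y$ move conditionally independently, the compensator of the number of simultaneous label changes also tends to zero. Every limit is therefore a multivariate point process without common jumps.

The integrated intensities are continuous functionals of the path. On a bounded interval, the compensated counts, stopped when a compensator exceeds a large constant, are bounded in $L^2$. So the martingale property passes to the limit, which has the stated intensities in its own filtration. The initial law and the compensator in the natural filtration determine the law of a multivariate point process \cite{jacod}. This proves the claim.

By the portmanteau theorem,
\begin{equation}\label{enter}
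\liminf_{s\to0}\PP(z_N^l\in\cR\text{ for some }l)\ge1-(1-p)^L\ge1-\delta/3.
\end{equation}

\emph{Step 3: it stays there.} Let $l$ be the first index with $z_N^l\in\cR$, or $l=1$ if there is none. It is $\cG_N$-measurable. Let $M_n$, $n\ge N$, be the martingale part of $\delta_{\xi_n^l}-\delta_{\xi_N^l}$. Sum part 2 of Proposition~\ref{real} over the finitely many transitions of the product. Outside an event of vanishing probability, we obtain for all $n\ge N$ and $i\in I$
\[
\langle M(i)\rangle_n\le b\lambda n,\qquad
\epsilon\lambda\Bigl|\sum_{k=N}^{n-1}\cL_{\nu_k^l}(\xi_k^l,\cdot)\Bigr|\le1+|M_n|+\theta'\lambda n.
\]
The corresponding bounds hold for $\zeta^l$. Note that $1\le\theta'\lambda n$ by the choice of $T$. Apply \eqref{mart}, with $\theta'\lambda$ and $b\lambda$ in place of $\theta$ and $b$, to each component of the two martingales. By \eqref{T}, the path $(\xi^l,\zeta^l)$ is $(\theta,N)$-balanced with probability at least $1-\delta/3-o(1)$.

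Together with \eqref{enter}, this shows that, for small $s$, \eqref{goal} holds for some coordinate with probability at least $1-\delta$. Let $\li^l$ be the $l$th coordinate of $\li$ and put $f_l=f\circ\li^l$. Then $S_n^X(f_l)=\mu_n^l(f)$, and
\[
\|S_n^X-\pi\|\ge\pi(\li^l=0)-\mu_n^l(0)\ge1-\delta/4-o(1)-\delta/2.
\]
This gives \eqref{far} and \eqref{follow}. By Proposition~\ref{stable}, $S_n^X$ almost surely has no limit on this event.
\end{proof}

\section{Construction of the network}

\begin{proof}[Proof of Proposition~\ref{engine}]
\emph{Step 1: coordinates.} Let $d=q+3$ and $I=\{0,\dots,d\}$, and recall $\tilde F,\tilde D$ from \eqref{osc}. Choose $(f,\tilde f):I\to\RR^q\times\RR^2$ vanishing at $0$, whose other $d$ values are the vertices of a simplex containing $t(D\times\tilde D)$, $1\le t\le2$, in its interior. Then $(\mu(f),\mu(\tilde f),\mu(0))$ are affine coordinates on $\sP(I)$. For $0<\varsigma<\delta/4$, the set
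\[
D'=D\times\tilde D\times[\delta/4-\varsigma,\delta/4+\varsigma]
\]
consists of positive measures. The field $W=(F,\tilde F,\delta/4-\mu(0))$ points strictly inwards on each face of $D'$.

Where $\mu(0)=\delta/4$, this field is non-zero and leaves $\mu(0)$ fixed. It therefore strictly decreases one of the ratios $\mu(i)/\mu(0)$. By compactness we may fix $\varsigma$ so that this is true at every point of $D'$. Next choose a positive $\bar\pi$ with $\bar\pi(0)\ge1-\delta/4$ so close to one that
\[
\rho_i(\mu):=\frac{\mu(i)\bar\pi(0)}{\mu(0)\bar\pi(i)}>1\quad\text{on }D',\qquad1\le i\le d.
\]
From now on $\rho$ is the coordinate on $D'$, and $W_i(\rho)$ are the components of $W$ in this coordinate. Thus $\min_iW_i<0$ on $D'$.

\emph{Step 2: a family of networks.} Let $J$ be a box in $\mathbb Z^d$, let $\bar\eta$ be uniform and let $e_i$ be the unit vectors. Whenever both endpoints exist, we use the conductances
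\begin{align*}
c_i(j)>0&\quad\text{between }(i,j)\text{ and }(0,j+e_i),\qquad1\le i\le d,\\
\tau h_\gamma(j)\ge0&\quad\text{between }(0,j)\text{ and }(0,j+\gamma),\qquad\gamma\in\mathbb Z^d\setminus\{0\}.
\end{align*}
Conductances on the same pair are added, and coefficients with an endpoint outside $J$ are zero. Put
\[
a_i(\nu)=\sum_jc_i(j)\nu(j+e_i),\qquad b_i(\nu)=\sum_jc_i(j)\nu(j).
\]
The generator $\cL_\nu$ moves on a star with centre $0$. If all $a_i,b_i$ are positive, detailed balance gives
\[
r_i:=\rho_i(\omega(\nu))=a_i(\nu)/b_i(\nu).
\]

Up to a common factor, $\cL'_\mu$ has rate $c_i(j)\rho_i$ from $j$ to $j+e_i$, rate $c_i(j)$ in the opposite direction, and additional rates $\tau h_\gamma(j)$ in both directions between $j$ and $j+\gamma$. Its invariant law $\omega'(\mu)=\nu_\rho^\tau$ is smooth in $(\rho,\tau)$ for $\tau\ge0$. At $\tau=0$, detailed balance gives $\nu^0_\rho(j)\propto\rho^j:=\prod_i\rho_i^{j_i}$. Testing invariance against the function $j\mapsto j_i$ yields
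\begin{equation}\label{drift}
\frac{a_i(\nu_\rho^\tau)}{b_i(\nu_\rho^\tau)}=\rho_i+\tau\Psi_i^\tau(\rho),\qquad
\Psi_i^\tau=\frac{\sum_{\gamma,j}\gamma_ih_\gamma(j)[\nu_\rho^\tau(j)-\nu_\rho^\tau(j+\gamma)]}{b_i(\nu_\rho^\tau)}.
\end{equation}
In particular, with $C_i(\rho)=\sum_jc_i(j)\rho^j$ and $H_\gamma(\rho)=\sum_jh_\gamma(j)\rho^j$,
\begin{equation}\label{psi}
\Psi_i^0(\rho)=\frac1{C_i(\rho)}\sum_\gamma\gamma_i(1-\rho^\gamma)H_\gamma(\rho).
\end{equation}

\emph{Step 3: choice of coefficients.} Given $\theta>0$, we choose $J,c,h$ so that
\begin{equation}\label{approx}
|\Psi^0-2W|<\theta\quad\text{on }D'.
\end{equation}
We first find continuous functions $C_i>0$ and $H_\gamma\ge0$, finitely many of them non-zero, for which the right-hand side of \eqref{psi} has this property. Take $C_i=\max(-W_i,0)+\varsigma'$. Since $\min_iW_i<0$ and every $\rho_i>1$, for small $\varsigma'>0$ the vector $G=(2C_iW_i)_{i\le d}$ satisfies $\sum_iG_i\log\rho_i<0$ on $D'$.

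Integer directions are dense. So each point of $D'$ has a neighbourhood on which $G$ is as close as we wish to a constant vector $t\gamma$, where $t>0$, $\gamma\in\mathbb Z^d$ and $\rho^\gamma<1$ throughout the neighbourhood. Take a finite subcover, with data $(t_k,\gamma^{(k)})$, and a subordinate partition of unity $\{\chi_k\}$. The functions
\[
H_\gamma=\sum_{k:\gamma^{(k)}=\gamma}\frac{t_k\chi_k}{1-\rho^\gamma}
\]
are as required.

Extend the $C_i$ and $H_\gamma$ to non-negative continuous functions of $(\rho_i/(1+\rho_i))_{i\le d}\in[0,1]^d$. Replace them by their Bernstein polynomials of a large degree $n$ in each variable. Each of these equals $\prod_i(1+\rho_i)^{-n}$ times a polynomial in $\rho$ with non-negative coefficients, and the prefactor cancels in \eqref{psi}. Use these coefficients as $c_i(j)$ and $h_\gamma(j)$, on a box $J$ containing $\{0,\dots,n\}^d$ and its translates by the $e_i$ and the $\gamma^{(k)}$. Finally, increase all $c_i(j)$ with $j,j+e_i\in J$ slightly to make them positive. This proves \eqref{approx}.

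\emph{Step 4: the absorbing set.} Where all $b_i(\nu)>0$, define
\[
v_i=\frac{r_i-\rho_i}{\tau},\qquad\kappa_i=\frac{b_i(\nu_\rho^\tau)}{b_i(\nu)},
\]
and let
\[
\cR=\bigl\{(\mu,\nu):\mu\in D',\ |v_i-W_i(\rho)|\le\theta,\ |\kappa_i-1|\le\sqrt\tau\ \text{ for }1\le i\le d\bigr\}.
\]
Below, $O(\cdot)$ refers to $\tau\to0$ with $\theta,J,c,h$ fixed, uniformly on $\cR$. For small $\tau$, all $a_i(\nu)$ and $b_i(\nu)$ are bounded away from zero on $\cR$. So $\cR$ is compact and both generators are irreducible near it. It is also non-empty: for $\mu\in D'$ and $\nu=(\nu_\rho^\tau+\nu_\rho^0)/2$, \eqref{drift} gives $\kappa_i=1+O(\tau)$ and $v_i=\Psi_i^0/2+O(\tau)$.

On $\cR$ we have $r=\rho+O(\tau)$, hence $\kappa_0:=\omega(\nu)(0)/\mu(0)=1+O(\tau)$. The quotient rule, \eqref{ode} and \eqref{drift} give
\begin{align*}
\dot\rho_i&=\kappa_0(r_i-\rho_i)=\tau\kappa_0v_i,\\
\dot r_i&=\kappa_i(\rho_i+\tau\Psi_i^\tau-r_i)=\tau\kappa_i(\Psi_i^\tau-v_i),\\
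\dot\kappa_i&=\kappa_i\Bigl[1-\kappa_i+\frac{d}{dt}\log b_i(\nu_\rho^\tau)\Bigr]=\kappa_i[1-\kappa_i+O(\tau)].
\end{align*}
The first two equations imply
\[
\frac d{dt}(v_i-W_i)=-2(v_i-W_i)+(\Psi_i^0-2W_i)+O(\sqrt\tau).
\]
By \eqref{approx}, for small $\tau$ the field points strictly inwards on the faces $|v_i-W_i|=\theta$ and $|\kappa_i-1|=\sqrt\tau$. Moreover,
\begin{equation}\label{speed}
|\dot\rho/\tau-W(\rho)|<2\theta\quad\text{on }\cR.
\end{equation}

Choose $\theta$, before $J,c,h$ and $\tau$, so small that \eqref{speed} has two consequences. First, the field points strictly inwards on the faces of $D'$. Second, by Gronwall's inequality for the coordinate $\mu(f)$, any solution that stays in $\cR$ satisfies $|\mu_t(f)-\psi_{\tau t}(\mu_0(f))|\le\delta/2$ for $\tau t\le1/\delta$. Both requirements involve only the objects of Step 1.

Now keep $\cR$ fixed and add a small positive constant to every conductance, including those that were zero. The right-hand side of \eqref{ode} changes uniformly little on $\cR$, so all the strict inequalities persist. The semiflow is now defined on all of $\Sigma$, and it points strictly inwards on every face listed above. Hence $\cR$ is absorbing. The bounds $\mu(0)\le\delta/2$ and $\mu(f)\in D$ hold on $D'$ by construction.
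\end{proof}

\section{Imitation of a network}

\begin{proof}[Proof of Proposition~\ref{real}]
Constants in this proof do not depend on $s$. We give the estimates for $X$. Those for $Y$ follow on interchanging $(X,\pi,I,\li,\epsilon)$ with $(Y,\eta,J,\lj,\epsilon')$.

\emph{Step 1: construction.} Number the edges of positive conductance $e=1,\dots,\ell$. Say that edge $e$ joins $(i_e,j_e)$ to $(i'_e,j'_e)$ and has conductance $c_e$. Put $\lambda=s^{\ell+1}$ and $n_0=\lceil s^{1/2}/\lambda\rceil$. Let $E$ be the disjoint union of $I$, $J$ and two further points $x_e,y_e$ for each edge. We call these points \emph{ports}, and say that $x_e$ and $y_e$ are \emph{partners}. The labels, and the masses up to factors $1+o(1)$, are as follows:
\[
\begin{array}{c|cccc}
&\pi&\eta&\li&\lj\\\hline
i\in I&\bar\pi(i)&\lambda^3&i&\text{arbitrary}\\
j\in J&\lambda^3&\bar\eta(j)&\text{arbitrary}&j\\
x_e&c_es^e&s^{\ell+1-e}&i_e&j'_e\\
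y_e&c_es^e&s^{\ell+1-e}&i'_e&j_e
\end{array}
\]
The kernels
\begin{align*}
K(x,\cdot)&=(1-\lambda^2)\,\pi(\,\cdot\mid\li=\li(x))+\lambda^2\pi,\\
P(y,\cdot)&=(1-\lambda^2)\,\eta(\,\cdot\mid\lj=\lj(y))+\lambda^2\eta
\end{align*}
are reversible and have positive entries. From the table,
\begin{equation}\label{m}
m(x_e,y_e)\sim c_e\lambda,\qquad m(x,y)=O(s\lambda)\ \text{ if $x\ne y$ are not partners}.
\end{equation}
Also, for every port $x$,
\begin{equation}\label{port}
\lambda/\pi(x)\to0,\qquad n_0\pi(x)\to\infty.
\end{equation}

To obtain the tempering relation, note that the laws proportional to $\pi(x)^\beta N_x^{1-\beta}$, with positive integers $N_x$, are dense in $\sP(E)$. We may thus take $\eta$ of this form. Split each $x$ into $N_x$ copies, dividing its masses and all transition probabilities into it equally. On the enlarged space $\eta\propto\pi^\beta$, the kernels remain reversible and positive, and $g$ is unchanged. The algorithm there projects onto the algorithm on $E$, with the same conditional transition probabilities. It is therefore enough to work on $E$.

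The law of $(\xi_0,\zeta_0)$ tends to $\bar\pi\otimes\bar\eta$. Since $\pi(I)\eta(J)\to1$, we may fix $X_0\in I$ and $Y_0\in J$.

\emph{Step 2: $X$ rarely visits $J$.} We have $g\ge\lambda/M$ outside $J$ and $g\le M\lambda^3$ on $J$. Whatever the history,
\[
\PP(X_{n+1}\in J\mid\cG_n)\le M\lambda^2+\epsilon\II_{\{X_n\in J\}}.
\]
Thus $\II_{\{X_n\in J\}}$ can be coupled below a stationary Markov chain on $\{0,1\}$ with mean $O(\lambda^2)$. The maximal ergodic inequality gives
\begin{equation}\label{foreign}
\PP\bigl(\sup_nS_n^X(J)>\lambda^{3/2}\bigr)=O(\lambda^{1/2}).
\end{equation}

\emph{Step 3: the first $n_0$ steps.} Let $\tilde X$ start at $X_0$. At each step it stays in place with probability $\epsilon$ and is otherwise redrawn from $\pi(\,\cdot\mid\li=\xi_0)$. Define $\tilde Y$ similarly and independently. Then $\PP(\tilde X_k=x)\le M\pi(x)$ and $\PP(\tilde Y_k=y)\le M\eta(y)$ for all $k,x,y$. Couple the algorithm with this pair until it accepts an exchange to a different state or uses one of the terms of weight $\lambda^2$. By \eqref{m}, the probability that this happens by time $n_0$ is at most
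\[
Mn_0\Bigl(\lambda^2+\sum_{x\ne y}m(x,y)\Bigr)=O(\lambda n_0)\to0.
\]
This proves part 1.

For a port $x$ with $\li(x)=i$, define
\[
\Delta_n^X(x)=\sum_{k=0}^n\Bigl[\frac{\II_{\{X_k=x\}}}{\pi(x)}-\frac{\II_{\{\xi_k=i\}}}{\pi(\li=i)}\Bigr],
\]
and define $\Delta_n^Y$ analogously. For $\tilde X$, the $k$th term has mean $O(\epsilon^k)$, and terms $k,k'$ have covariance $O(\epsilon^{|k-k'|}/\pi(x))$. By \eqref{port}, $\Delta_{n_0}^X(x)/n_0\to0$ in probability.

\emph{Step 4: the ports stay in local equilibrium.} Let $\sigma$ be the first $n\ge n_0$ at which $S_n^X(J)\vee S_n^Y(I)>\lambda^{3/2}$, or $|\Delta_n^X(x)|\vee|\Delta_n^Y(x)|>n$ for some port $x$. For $n_0\le n<\sigma$ we have $S_n^X\le M\pi$ outside $J$ and $S_n^Y\le M\eta$ outside $I$. For $x\ne y$, the compensator of the exchanges that take $X$ from $x$ to $y$ is
\[
\Lambda_n(x,y)=\epsilon\alpha(x,y)\sum_{k=n_0}^{n-1}\II_{\{X_k=x\}}S_k^Y(y).
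\]
It satisfies
\begin{equation}\label{Lam}
\Lambda_n(x,y)\le Mn\,[m(x,y)+\lambda^{3/2}],\qquad n_0\le n\le\sigma.
\end{equation}

For a port $x$ with $\li(x)=i$,
\[
\PP(X_{k+1}=x\mid\cG_k)=\epsilon\II_{\{X_k=x\}}+(1-\epsilon)\pi(x)\frac{\II_{\{\xi_k=i\}}}{\pi(\li=i)}+u_k,
\]
where $|u_k|\le\lambda^2+\epsilon\sum_{y\ne X_k}\alpha(X_k,y)S_k^Y(y)$. By \eqref{m} and \eqref{Lam}, $\sum_{k=n_0}^{n-1}|u_k|\le M\lambda n$ for $n\le\sigma$. Summing over $k$ gives, for $n_0\le n\le\sigma$,
\[
(1-\epsilon)\pi(x)\,[\Delta_n^X(x)-\Delta_{n_0}^X(x)]=M_n+O(1+\lambda n),
\]
where $M_n$ is a martingale with $M_{n_0}=0$ and
\[
\langle M\rangle_n\le\sum_{k=n_0}^{n-1}\PP(X_{k+1}=x\mid\cG_k)\le Mn\pi(x).
\]
By \eqref{mart}, for each $\theta>0$ the probability that $|M_n|>\theta n\pi(x)$ for some such $n$ is at most $M/(\theta^2n_0\pi(x))$. With \eqref{port} and Step 3, we conclude that
\begin{equation}\label{local}
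\sup_{n_0\le n\le\sigma}\frac{|\Delta_n^X(x)|+|\Delta_n^Y(x)|}{n}\to0\quad\text{in probability}.
\end{equation}
Together, \eqref{foreign} and \eqref{local} show that $\PP(\sigma=\infty)\to1$.

\emph{Step 5: the label transitions.} In this step, $o(\cdot)$ is uniform in $n>n_0$, in probability. Moves made by $K$ contribute at most $\lambda^2n$ to the compensator of the label changes. By \eqref{m} and \eqref{Lam}, exchanges between states that are not partners contribute $o(\lambda n)$.

Let $(x,y)$ be $(x_e,y_e)$ or $(y_e,x_e)$, and put $i=\li(x)$ and $j=\lj(y)$. Then
\begin{align*}
\Lambda_n(x,y)&=\epsilon m(x,y)\sum_{k=n_0}^{n-1}\frac{\II_{\{X_k=x\}}}{\pi(x)}\,\frac{S_k^Y(y)}{\eta(y)}\\
&=\epsilon\lambda c_e\sum_{k=n_0}^{n-1}\frac{\II_{\{X_k=x\}}}{\pi(x)}\,\frac{S_k^\zeta(j)}{\bar\eta(j)}+o(\lambda n)\\
&=\epsilon\lambda\sum_{k=n_0}^{n-1}\II_{\{\xi_k=i\}}\frac{c_eS_k^\zeta(j)}{\bar\pi(i)\bar\eta(j)}+o(\lambda n).
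\end{align*}
The second line uses \eqref{m} and \eqref{local}. The third follows by summation by parts, from \eqref{local} and $|S_{k+1}^\zeta(j)-S_k^\zeta(j)|\le1/(k+2)$.

Finally, the map
\[
(x,y)\mapsto\bigl((\li(x),\lj(y)),(\li(y),\lj(x))\bigr)
\]
is a bijection from ordered pairs of partners to oriented edges of the network. Summing over the pairs with $\li(x)=i$ and $\li(y)=i'$, and comparing with \eqref{net}, proves part 2.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ajdd} Andrieu, C., Jasra, A., Doucet, A. and Del Moral, P. (2011). On nonlinear Markov chain Monte Carlo. \emph{Bernoulli} \textbf{17} 987--1014.
\bibitem{b97} Bena\"im, M. (1997). Vertex-reinforced random walks and a conjecture of Pemantle. \emph{Ann. Probab.} \textbf{25} 361--392.
\bibitem{blr} Bena\"im, M., Ledoux, M. and Raimond, O. (2002). Self-interacting diffusions. \emph{Probab. Theory Related Fields} \textbf{122} 1--41.
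\bibitem{br} Bena\"im, M. and Raimond, O. (2005). Self-interacting diffusions III: Symmetric interactions. \emph{Ann. Probab.} \textbf{33} 1716--1759.
\bibitem{cs} Caputo, P. and Sinclair, A. (2018). Entropy production in nonlinear recombination models. \emph{Bernoulli} \textbf{24} 3246--3282.
\bibitem{dmd} Del Moral, P. and Doucet, A. (2010). Interacting Markov chain Monte Carlo methods for solving nonlinear measure-valued equations. \emph{Ann. Appl. Probab.} \textbf{20} 593--639.
\bibitem{dmm} Del Moral, P. and Miclo, L. (2004). On convergence of chains with occupational self-interactions. \emph{Proc. R. Soc. Lond. A} \textbf{460} 325--346.
\bibitem{djl} Du, K., Jiang, Y. and Li, J. (2023). Empirical approximation to invariant measures for McKean--Vlasov processes: Mean-field interaction vs self-interaction. \emph{Bernoulli} \textbf{29} 2492--2518.
\bibitem{drsw} Du, K., Ren, Z., Suciu, F. and Wang, S. (2023). Self-interacting approximation to McKean--Vlasov long-time limit: A Markov chain Monte Carlo method. arXiv:2311.11428.
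\bibitem{fmp} Fort, G., Moulines, E. and Priouret, P. (2011). Convergence of adaptive and interacting Markov chain Monte Carlo algorithms. \emph{Ann. Statist.} \textbf{39} 3262--3289.
\bibitem{fmpv} Fort, G., Moulines, E., Priouret, P. and Vandekerkhove, P. (2014). A central limit theorem for adaptive and interacting Markov chains. \emph{Bernoulli} \textbf{20} 457--485.
\bibitem{geyer} Geyer, C.J. (1991). Markov chain Monte Carlo maximum likelihood. In \emph{Computing Science and Statistics: Proc. 23rd Symposium on the Interface} 156--163.
\bibitem{jacod} Jacod, J. (1975). Multivariate point processes: Predictable projection, Radon--Nikodym derivatives, representation of martingales. \emph{Z. Wahrsch. Verw. Gebiete} \textbf{31} 235--253.
\bibitem{kzw} Kou, S.C., Zhou, Q. and Wong, W.H. (2006). Equi-energy sampler with applications in statistical inference and statistical mechanics. \emph{Ann. Statist.} \textbf{34} 1581--1619.
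\bibitem{smale} Smale, S. (1976). On the differential equations of species in competition. \emph{J. Math. Biol.} \textbf{3} 5--7.
\end{thebibliography}

\end{document}
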